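\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\title[Meta-formations with few links per agent]{Rigidity and global rigidity of meta-formations with few links per agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study meta-formations in $\R^d$, $d\geq 3$, obtained by joining formations of at least $d$ agents each with distance constraints, called links. When no two links share an agent, rigidity and global rigidity are known to be decided by counting links between groups of formations. We ask how many links an agent can carry before these criteria fail. We prove that both remain valid with at most $(d-1)/2$ links per agent, with at most $d/2$ if the links form no triangle, and with at most $(d+1)/2$ if they form no cycle. Both can fail with $\lceil d/2\rceil+1$ links per agent, so the answer is determined up to one unit in every dimension. In dimensions three and four we show that it is exactly two. Under the same bounds we obtain a criterion for persistence, provided that no agent responsible for a link has more than $d$ constraints to maintain.
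\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A team of mobile agents can hold its shape by keeping some of its inter-agent distances constant. When several such teams have to act as one, it is convenient to leave each of them as it is and to add a few distance constraints, or \emph{links}, between agents of different teams. The result is called a meta-formation. It is \emph{rigid} if its constraints forbid every continuous change of shape, and \emph{globally rigid} if they allow only one shape altogether. If each constraint is maintained by only one of its two agents, the relevant notion is \emph{persistence} \cite{HADB,YHFAB}.

One would like to decide these properties knowing only how many links join each pair of formations. This is possible when no two links share an agent. Tay \cite{Tay} proved that such a structure is rigid in $\R^d$ exactly when its links contain $\binom{d+1}{2}$ edge-disjoint trees, each spanning the set of formations; see also \cite{Mou} for the plane. Connelly, Jord\'an and Whiteley \cite{CJW} proved that it is globally rigid exactly when this remains true after the loss of any one link. Later treatments of their theorem \cite{Tan,JT,CKST} also use disjoint links. Related criteria exist for bodies that overlap in hinges \cite{Whi,JKT}, and bodies overlapping in pins are studied in \cite{JJV}.

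In a meta-formation, links often do share agents, since few agents may be free to accept a new constraint. Hendrickx, Yu, Fidan and Anderson \cite{HYFA} therefore dropped the assumption that links are disjoint. They obtained a complete criterion in the plane and a necessary one in $\R^3$. They also showed that six links can fail to merge two formations rigidly in $\R^3$ when some agents carry three of them. Counting links is thus reliable with one link per agent and unreliable with three. It is natural to ask where the change occurs, and how this depends on the dimension.

In this paper we show that, for $d\geq3$ and formations of at least $d$ agents, the largest number of links per agent for which the two criteria always hold is $\lceil d/2\rceil-1$ or $\lceil d/2\rceil$. It is $\lceil d/2\rceil$ when $d=3$ or $d=4$. The same value is exact in every even dimension if the links form no triangle, and for global rigidity in every dimension if they form no cycle.

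The recent proof of Graver's maximality conjecture \cite{Graver}, together with \cite{CJT}, characterizes all rigid graphs in $\R^3$, and a polynomial time test is given in \cite{Alg}. For rigidity in $\R^3$ our contribution is therefore only the simple form of the criterion. These works do not cover rigidity for $d\geq4$ or global rigidity for $d\geq3$, for which no general combinatorial characterization is known to us.

Our proof compares two numbers of parameters. A second shape of the meta-formation displaces each formation by an isometry, and each link then imposes a bilinear equation on the positions of its two agents. Equations of low rank can be highly dependent, but the isometries that produce them have few parameters. We show that the second effect compensates for the first. Such systems of equations, with one common bilinear form, define the orthogonal representations of graphs \cite{LSS,CoWe}. Here the form and its rank vary from link to link. We estimate their codimension by averaging over the vertices, in the spirit of the random orderings used in \cite{Vil,JJV}.

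Section \ref{sec:review} recalls the necessary notions. Section \ref{sec:general} treats arbitrary dimensions, and Section \ref{sec:low} settles dimensions three and four. Persistence is considered in Section \ref{sec:pers}, and the cases left open are listed in Section \ref{sec:concl}.

\section{Review of Rigidity, Global Rigidity and Persistence}\label{sec:review}

Throughout the paper, graphs are finite and simple, $d\geq 3$, and
$$n=d+1,\qquad D=\binom{d+1}{2}.$$

\subsection{Rigidity and global rigidity}

Positions $p_v$ given to the vertices of a graph are \emph{generic} if their coordinates are algebraically independent over $\Q$. The graph is \emph{rigid} in $\R^d$ if, at generic positions, every infinitesimal motion preserving the edge lengths is induced by an infinitesimal isometry $x\mapsto Sx+s$, with $S$ skew-symmetric. These isometries form a space of dimension $D$. The graph is \emph{globally rigid} in $\R^d$ if, for all generic positions, any other positions with the same edge lengths are congruent to them. We use two known results.

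\begin{thm}[Hendrickson \cite{Hen}]\label{thm:hen}
A graph with at least $d+2$ vertices that is globally rigid in $\R^d$ is $(d+1)$-connected, and is still rigid after the removal of any edge.
\end{thm}

The \emph{cone} of a graph is obtained by adding one vertex, the apex, adjacent to all the others.

\begin{thm}[Connelly and Whiteley \cite{CW}]\label{thm:cone}
A graph is globally rigid in $\R^d$ if and only if its cone is globally rigid in $\R^{d+1}$.
\end{thm}

\subsection{Persistence}

In a directed graph, each edge is a constraint maintained by the vertex that it leaves. A \emph{trimming} is a subgraph obtained by keeping exactly $d$ outgoing edges at each vertex of out-degree larger than $d$, and all outgoing edges at the other vertices. A graph is \emph{persistent} in $\R^d$ if and only if all its trimmings are rigid \cite{HADB,YHFAB}. The reader may take this as the definition.

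\subsection{Meta-formations}\label{sec:meta}

As in \cite{HYFA}, a \emph{merged graph} $G$ consists of disjoint graphs $G_1,\dots,G_m$, called \emph{meta-vertices}, and of a set $E_M$ of links joining vertices of different meta-vertices. We always assume that \emph{every meta-vertex has at least $d$ vertices}. The \emph{link graph} is $L=(V,E_M)$, where $V$ is the vertex set of $G$. Degrees, cycles and triangles always refer to $L$, and $\Delta$ denotes its maximum degree.

We say that $G$ satisfies the \emph{count} if, for every partition of the meta-vertices into $r\geq2$ groups, at least $D(r-1)$ links join different groups. It satisfies the \emph{strict count} if there are always at least $D(r-1)+1$ such links. By the theorem of Tutte and Nash-Williams \cite{Tut,NW}, the count holds if and only if the multigraph obtained by contracting the meta-vertices has $D$ edge-disjoint spanning trees. Both conditions can therefore be tested in polynomial time. The two criteria that we study are the following.
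\begin{itemize}
\item[(R)] If all meta-vertices are rigid, then $G$ is rigid if and only if it satisfies the count.
\item[(GR)] If all meta-vertices are globally rigid, then $G$ is globally rigid if and only if it satisfies the strict count.
\end{itemize}
For $\Delta=1$ these are the theorems of \cite{Tay} and \cite{CJW}.

An infinitesimal isometry is determined by its values at $d$ generic points. When the meta-vertices are rigid, an infinitesimal motion of $G$ is thus a choice of one infinitesimal isometry per meta-vertex, subject to one linear equation per link. In particular, the rigidity of $G$ is unaffected if a meta-vertex is replaced by a complete graph on the same or a larger vertex set.

\section{Meta-Formations in Arbitrary Dimension}\label{sec:general}

\subsection{The criteria and their limits}

We call a graph \emph{light} if all its degrees are at most $(d+1)/2$, and if every edge $uv$ lying on a cycle satisfies
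$$\deg u+\deg v\leq d,$$
with strict inequality when $uv$ lies on a triangle.

\begin{thm}\label{thm:main}
Criteria \textup{(R)} and \textup{(GR)} hold in $\R^d$, $d\geq3$, for every merged graph whose meta-vertices have at least $d$ vertices and whose link graph is light. This is the case in particular if
\begin{itemize}
\item[(i)] $\Delta\leq (d-1)/2$, or
\item[(ii)] $\Delta\leq d/2$ and the links form no triangle, or
\item[(iii)] $\Delta\leq (d+1)/2$ and the links form no cycle.
\end{itemize}
\end{thm}

The next result shows that little room is left for improvement.

\begin{prop}\label{prop:sharp}
For every $d\geq3$ there are mergings of two complete graphs, with $\Delta\leq\lceil d/2\rceil+1$, for which \textup{(R)} fails and $L$ has no triangle. There are also such mergings for which \textup{(GR)} fails and $L$ has no cycle.
\end{prop}

\begin{proof}
Take two large complete graphs. Choose $a=\lceil d/2\rceil+1$ vertices in the first and $b=\lfloor d/2\rfloor+1$ in the second, and add all $ab$ links between them. Since $d\geq3$, we have $ab\leq D$. Add $D-ab$ disjoint links on other vertices, so that the count holds.

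Fix the first graph and move the second by $x\mapsto Sx+s$. A link $uv$ gives the equation $A(p_u,p_v)=0$, where
$$A(x,y)=(y-x)^T(Sy+s)=-x^TSy+s^T(y-x).$$
The function $A$ is affine in each argument, and $A(x,x)=0$. As $a+b=d+2$, the affine hulls of the two chosen sets meet in a point $x=\sum\lambda_up_u=\sum\mu_vp_v$, with $\sum\lambda_u=\sum\mu_v=1$. Hence $\sum\lambda_u\mu_vA(p_u,p_v)=0$ for all $S$ and $s$. The $D$ link equations are dependent, and $G$ is not rigid.

For the second statement, join $d$ vertices of the first graph to $D+1$ distinct vertices of the second by $D+1$ links. This can be done within the degree bound because $d(d/2+1)\geq D+1$. The strict count holds, but the $d$ vertices separate $G$, which is not globally rigid by Theorem \ref{thm:hen}.
\end{proof}

For $d=3$, the first construction is one of the examples of \cite{HYFA}. The rest of this section contains the lemmas needed for Theorem \ref{thm:main}, followed by its proof.

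\subsection{Reduction to orthogonal matrices}

A \emph{deformation} of a graph $L=(V,E_M)$ consists of
\begin{itemize}
\item a map $\iota:V\to\{1,\dots,m\}$ taking different values at the two ends of each link,
\item generic vectors $p_v\in\R^n$, $v\in V$,
\item pairwise distinct real orthogonal $n\times n$ matrices $g_1,\dots,g_m$,
\end{itemize}
such that every link $uv$ satisfies
\begin{equation}\label{eq:link}
p_u^TB_{uv}p_v=0,\qquad\text{where } B_{uv}=g_{\iota(u)}^Tg_{\iota(v)}-I.
\end{equation}
Note that $B_{vu}=B_{uv}^T$. The rank of this matrix, which is at least $1$, is denoted by $t_{uv}$. For a set $Y$ of indices, let $e(Y)$ be the number of links \emph{inside} $Y$, that is, with both ends mapped to $Y$. The deformation is \emph{overbraced} if $|E_M|=D(m-1)+1$ and $e(Y)\leq D(|Y|-1)$ for every non-empty proper subset $Y$. Subtracting the links inside the groups of a partition shows that the strict count then holds.

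\begin{lem}\label{lem:reduction}
Let $\mathcal L$ be a class of graphs closed under taking subgraphs and under adding isolated vertices or isolated edges. If no graph of $\mathcal L$ has an overbraced deformation, then \textup{(R)} and \textup{(GR)} hold whenever $L\in\mathcal L$.
\end{lem}

\begin{proof}
The counts are always necessary. Indeed, given a partition into $r$ groups, fix one group and give an infinitesimal isometry to each of the others. This leaves $D(r-1)$ parameters, constrained only by the links between groups, so rigidity implies the count. By Theorem \ref{thm:hen}, global rigidity implies the count after the removal of any link, and hence the strict count.

Suppose now that the meta-vertices are globally rigid and that the strict count holds. Take generic positions $p$ of the cone of $G$ in $\R^n$, and other positions $q$ with the same edge lengths. Translate both so that the apex is at the origin; the vectors $p_v$, $v\in V$, remain generic. By Theorem \ref{thm:cone}, there are orthogonal matrices $g_i$ with $q_v=g_ip_v$ on $G_i$. Each link satisfies $q_u^Tq_v=p_u^Tp_v$, which is (\ref{eq:link}).

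Assume that the $g_i$ take $r\geq2$ values. Unite the meta-vertices having the same matrix, and discard the links within each of these $r$ classes. More than $D(r-1)$ links remain. Choose a minimal non-empty set $Y$ of classes with $e(Y)>D(|Y|-1)$, and keep exactly $D(|Y|-1)+1$ of its links. This is an overbraced deformation of a subgraph of $L$, which is excluded. All $g_i$ are thus equal. The cone is globally rigid, and so is $G$ by Theorem \ref{thm:cone}. This proves (GR).

Suppose finally that the meta-vertices are rigid and that the count holds. We use induction on $m$, the case $m=1$ being trivial. By Section \ref{sec:meta}, we may assume that each meta-vertex is complete and has a vertex without links. Add a link $f$ between two such vertices. There are now more than $D(m-1)$ links, so we can choose a minimal non-empty set $Y$ of meta-vertices with $e(Y)>D(|Y|-1)$. Then $|Y|\geq2$, and the merged graph on $Y$ satisfies the strict count. It is globally rigid by (GR), and therefore rigid without $f$ by Theorem \ref{thm:hen}. We may thus regard $Y$ as a single rigid meta-vertex of $G$. The count still holds and the new link graph is a subgraph of $L$, so $G$ is rigid by induction.
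\end{proof}

\subsection{Conditions imposed on the positions}

We write $\td_K$ for the transcendence degree over a field $K$. Let $K\subseteq\R$ be a field containing the entries of the matrices $B_{uv}$ under consideration. For $X\subseteq V$ and $v\notin X$, put
$$c(X)=n|X|-\td_K K(p_X),\qquad c(v\mid X)=c(X+v)-c(X),$$
where $p_X$ lists the coordinates of the vectors $p_x$, $x\in X$, and $X+v$ means $X\cup\{v\}$. We abbreviate $c(\{v\})$ to $c(v)$. Intuitively, $c(X)$ is the number of independent conditions on $p_X$ seen by someone who knows $K$. Since $p$ is generic,
\begin{equation}\label{eq:upper}
c(X)\leq\td_\Q K.
\end{equation}
Moreover, $c(v\mid X)$ is $n$ minus the transcendence degree of $p_v$ over $K(p_X)$. It is thus at least $r$ if $p_v$ lies in a subspace of codimension $r$ defined over $K(p_X)$, and we have:
\begin{itemize}
\item[(A)] $c(\varnothing)=0$, and $c(v\mid X)$ is a non-negative integer that does not decrease when $X$ grows.
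\end{itemize}
The links enter through a second property:
\begin{itemize}
\item[(B)] If $uv$ is an edge, $u,v\notin X$ and $c(u\mid X)+c(v\mid X)<t_{uv}$, then $c(v\mid X+u)>c(v\mid X)$.
\end{itemize}

\begin{lem}\label{lem:orth}
Let $uv$ be a link and $u,v\notin X$, with $c(v\mid X+u)=c(v\mid X)$. Let $F$ be the algebraic closure of $K(p_X)$ in $\C$, and let $W_u,W_v$ be the smallest subspaces of $\C^n$ defined over $F$ that contain $p_u,p_v$ respectively. Then $x^TB_{uv}y=0$ on $W_u\times W_v$. Consequently, \textup{(B)} holds.
\end{lem}

\begin{proof}
Let $Z_u,Z_v$ be the smallest algebraic sets defined over $F$ containing $p_u,p_v$. They are irreducible and span $W_u,W_v$. As $F$ is algebraically closed, $Z_u\times Z_v$ is irreducible. Its dimension is $\td_FF(p_u)+\td_FF(p_v)$, which by hypothesis equals $\td_FF(p_u,p_v)$. So $(p_u,p_v)$ is a generic point of $Z_u\times Z_v$ over $F$. Equation (\ref{eq:link}) then holds on all of $Z_u\times Z_v$, and by bilinearity on $W_u\times W_v$. It follows that
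\[t_{uv}\leq\operatorname{codim}W_u+\operatorname{codim}W_v\leq c(u\mid X)+c(v\mid X).\qedhere\]
\end{proof}

The remainder of this subsection is combinatorial. A \emph{system} on a graph $(U,E)$ is a function $c$ on the subsets of $U$, together with integers $t_e$ of any sign for $e\in E$, satisfying (A) and (B). A system can be restricted to any subgraph. Its \emph{normalization}
$$c'(X)=c(X)-\sum_{v\in X}c(v),\qquad t'_{uv}=t_{uv}-c(u)-c(v)$$
is again a system, with $c'(v)=0$ for all $v$. An edge $uv$ is \emph{active} if $c(\{u,v\})>c(u)+c(v)$, and \emph{idle} otherwise. Normalization does not change the active edges. By (B), an idle edge has $c(u)+c(v)\geq t_{uv}$.

\begin{lem}\label{lem:forest}
Let $U_1,\dots,U_r$ partition $U$, and let $T$ be a set of active edges that becomes a forest when each $U_i$ is contracted. Then $c(U)\geq\sum_ic(U_i)+|T|$.
\end{lem}

\begin{proof}
For disjoint sets $X,Y$, property (A) shows that $c(X\cup Y)-c(X)-c(Y)$ is non-negative and non-decreasing in each of $X,Y$. It is thus at least $1$ if an active edge joins $X$ to $Y$. Add the sets $U_i$ one by one, in an order in which each has at most one edge of $T$ to the preceding ones.
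\end{proof}

Cycles require a finer estimate. For integers $a,b\geq1$ and $t$, let
$$\varphi(a,b,t)=\frac{1}{ab}\max\,xy,$$
the maximum being over integers $0\leq x\leq a$ and $0\leq y\leq b$ with $x+y\leq\max(0,a+b-t)$. Clearly $\varphi=1$ for $t\leq0$. Lowering the larger of $x,y$ by one costs $\min(x,y)\leq\min(a,b)$, so
\begin{equation}\label{eq:lip}
\varphi(a,b,t-1)\leq\varphi(a,b,t)+\frac1{\max(a,b)}.
\end{equation}

\begin{lem}\label{lem:key}
Consider a system on $(U,E)$. For each edge $e=uv$, let $a_e\geq\deg u$ and $b_e\geq\deg v$ be integers, at least one of these inequalities being strict if $e$ lies on a triangle. Then
$$|E|-c(U)\leq\sum_{e\in E}\varphi(a_e,b_e,t_e).$$
\end{lem}

\begin{proof}
We use induction on $|U|$, the empty case being trivial. Normalization increases the left side by $\sum_vc(v)$. By (\ref{eq:lip}), it increases the right side by at most
$$\sum_{e=uv}\Big(\frac{c(u)}{a_e}+\frac{c(v)}{b_e}\Big)\leq\sum_vc(v).$$
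We may therefore assume that $c(v)=0$ for all $v$. An edge with $t_e\leq0$ contributes $1$ to each side and can be deleted. All remaining edges are then active.

Fix $w\in U$, and let $\chi_w(v)$ be $1$ if $v$ is adjacent to $w$ and $0$ otherwise. On the graph obtained by deleting $w$, define
$$c^w(X)=c(X+w)-\sum_{v\in X}\chi_w(v),$$
and, for $e=uv$,
$$t^w_e=t_e-\chi_w(u)-\chi_w(v),\qquad a^w_e=a_e-\chi_w(u),\qquad b^w_e=b_e-\chi_w(v).$$
We have $c^w(v\mid X)=c(v\mid X+w)-\chi_w(v)$, which is non-negative because the edges at $w$ are active. So $(c^w,t^w)$ is a system, and $a^w_e,b^w_e$ satisfy the hypotheses of the lemma. Both $|E|$ and $c(U)$ have dropped by $\deg w$. Furthermore $a_e^w+b_e^w-t_e^w=a_e+b_e-t_e$, so the maximum in the definition of $\varphi$ has not increased. The induction hypothesis gives
\begin{equation}\label{eq:w}
|E|-c(U)\leq\sum_{e\not\ni w}\frac{a_eb_e}{a^w_eb^w_e}\,\varphi(a_e,b_e,t_e).
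\end{equation}

We now average over $w$. If the ends of $e=uv$ have $z$ common neighbors, then
$$\sum_{w\notin e}\frac{a_eb_e}{a^w_eb^w_e}=|U|-2+\frac{\deg u-1}{a_e-1}+\frac{\deg v-1}{b_e-1}+\frac{z}{(a_e-1)(b_e-1)},$$
where a fraction with numerator $0$ is read as $0$. This is at most $|U|$ if $z=0$. If $z>0$, we may assume by symmetry that $\deg v\leq b_e-1$. Since $z\leq a_e-1$, the last two fractions add up to at most $1$, and the sum is again at most $|U|$. The average of (\ref{eq:w}) is therefore the required inequality.
\end{proof}

For $0\leq t\leq n$, put
$$N(t)=t(n-t)+\binom t2=D-\binom{n-t}{2}.$$
Since $N(t)\leq td$, we have
\begin{equation}\label{eq:N}
\frac{N(t)}{D}\leq\min\Big(1,\frac{2t}{d+1}\Big).
\end{equation}

\begin{prop}\label{prop:light}
Every system on a light graph $(U,E)$ with $1\leq t_e\leq n$ for all $e$ satisfies $D\,c(U)\geq\sum_{e\in E}N(t_e)$.
\end{prop}

\begin{proof}
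Let $a=\lceil d/2\rceil$ and $b=\lfloor d/2\rfloor$, and let $(c',t')$ be the normalization. Delete the bridges, that is, the edges on no cycle. In each remaining component, Lemma \ref{lem:key} applies to $(c',t')$ with the parameter $a$ at the end of larger degree of each edge and $b$ at the other end. Bridges with $t'_e\geq1$ are active. Lemma \ref{lem:forest} thus gives
$$c'(U)\geq\sum_{e\text{ on a cycle}}\big(1-\varphi(a,b,t'_e)\big)+\big|\{e\text{ a bridge}:t'_e\geq1\}\big|.$$
As all degrees are at most $a$, we also have $c(U)-c'(U)\geq\sum_e(t_e-t'_e)/a$. Add these two inequalities. A bridge contributes at least $\min(1,t_e/a)$, which is at least $N(t_e)/D$ by (\ref{eq:N}). By (\ref{eq:lip}), any other edge contributes at least $1-\varphi(a,b,t_e)$. This is $1$ if $t_e\geq d$. Otherwise $j=d-t_e$ satisfies $1\leq j\leq d-1$, and
\[\varphi(a,b,t_e)\leq\frac{j^2}{d^2-1}\leq\frac{j(j+1)}{d(d+1)}=1-\frac{N(t_e)}D.\qedhere\]
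\end{proof}

\subsection{Parameters of the matrices}\label{sec:matrices}

If $g$ is a real orthogonal matrix, then $g-I$ and $g^T-I$ have the same kernel and the same image, and these are orthogonal complements. If $\rank(g-I)=1$, then $g$ is a reflection. If the rank is $2$, then $g$ is a non-trivial rotation of the plane $\im(g-I)$ and fixes its orthogonal complement; we call it a \emph{simple rotation}.

In general, if $\rank(g-I)=t$, then
\begin{equation}\label{eq:param}
\td_\Q\Q(g)\leq N(t).
\end{equation}
Indeed, $\im(g-I)$ is described by $t(n-t)$ parameters and has an orthonormal basis algebraic over them. In this basis, the restriction of $g$ is an orthogonal $t\times t$ matrix, which adds at most $\binom t2$ to the transcendence degree.

From now on we consider an overbraced deformation. Unless stated otherwise, $K$ is the field generated by the entries of all the matrices $g_i^Tg_j$, and $h=\td_\Q K$. By (B), any link $uv$ has $c(\{u,v\})\geq1$. With (\ref{eq:upper}) this gives
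\begin{equation}\label{eq:ch}
1\leq c(V)\leq h.
\end{equation}
Multiplying all $g_i$ on the left by one orthogonal matrix changes neither $K$ nor the $B_{uv}$. Any chosen $g_i$ can thus be assumed to be $I$.

\begin{lem}\label{lem:order}
The matrices of an overbraced deformation can be numbered, with $g_1=I$, so that the following holds. Let $K_i=\Q(g_1,\dots,g_i)$, and for a link $e$ between indices $i<j$, let $\omega_e=\td_{K_i}K_i(g_j)$. Then $\omega_e\leq N(t_e)$ and $\sum_e\omega_e>Dh$.
\end{lem}

\begin{proof}
The bound $\omega_e\leq N(t_e)$ follows from (\ref{eq:param}) for any numbering. As in Prim's algorithm for spanning trees, choose successively as $g_l$ a remaining matrix of least transcendence degree over $K_{l-1}$, and call this degree $h_l$. Then $h=h_2+\dots+h_m$. If $e$ joins $i$ to $j$ and $i<l\leq j$, we have
$$h_l\leq\td_{K_{l-1}}K_{l-1}(g_j)\leq \omega_e.$$
For an integer $\theta\geq1$, cut the sequence $1,\dots,m$ just before each $l$ with $h_l\geq\theta$, and let $r_\theta$ be the number of cuts. Every link joining different intervals has $\omega_e\geq\theta$. By the strict count there are at least $Dr_\theta$ such links, and more if $r_\theta\geq1$. Summing over $\theta$ proves the result, because $\sum_\theta r_\theta=h\geq1$.
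\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Light graphs have the closure properties required in Lemma \ref{lem:reduction}. If one of them had an overbraced deformation, then (\ref{eq:ch}), Proposition \ref{prop:light} and Lemma \ref{lem:order} would give
\[Dh\geq D\,c(V)\geq\sum_eN(t_e)\geq\sum_e\omega_e>Dh.\qedhere\]
\end{proof}

\section{3D and 4D Meta-Formations}\label{sec:low}

With two links per agent, Theorem \ref{thm:main} excludes cycles of links in $\R^3$ and triangles in $\R^4$. We now remove these restrictions.

\begin{thm}\label{thm:low}
Criteria \textup{(R)} and \textup{(GR)} hold in $\R^d$, $d\geq3$, for every merged graph whose meta-vertices have at least $d$ vertices and in which each vertex carries at most two links. For $d=3$ and $d=4$, both can fail with three links per vertex.
\end{thm}

To prove this, we examine an overbraced deformation of a graph with $\Delta\leq2$. For a subgraph $C$ we write $c(C)$ for the value of $c$ on its vertex set. If the active links of $C$ form a forest, then Lemma \ref{lem:forest} gives
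\begin{equation}\label{eq:path}
c(C)\geq\sum_{v\in C}c(v)+\big|\{\text{active links of }C\}\big|\geq\sum_{e\in C}\min(1,t_e/2).
\end{equation}
The second inequality is obtained by giving half of $c(v)$ to each link at $v$. If $C$ is a cycle of $\ell$ active links, the same lemma gives $c(C)\geq\sum_{v\in C}c(v)+\ell-1$. We call such a cycle \emph{critical} if $c(C)=\ell-1$.

A set of indices is \emph{coaxial} if the matrices $g_i^Tg_j$, for distinct $i,j$ in the set, are all simple rotations of the same plane.

\begin{lem}\label{lem:critical}
The indices met by a critical cycle are coaxial.
\end{lem}

\begin{proof}
All vertices of the cycle $C$ have $c(v)=0$, so no $p_v$ lies in a proper subspace defined over $K$. No link of $C$ has rank $1$, since (\ref{eq:link}) would then factor into two linear equations over $K$. Also $c(C-v)\geq\ell-2$, so $c(v\mid C-v)\leq1$ for every $v\in C$.

Let $u,w$ be the neighbors of $v$. The vector $p_v$ is orthogonal to the non-zero vectors $B_{vu}p_u$ and $B_{vw}p_w$. These must be parallel, as $c(v\mid C-v)\leq1$. Thus $B_{vu}p_u\in\im B_{vw}$. This is a linear condition on $p_u$ over $K$, so $\im B_{vu}\subseteq\im B_{vw}$, and the two images are equal by symmetry. Moreover, the parallelism confines $p_u$ to a subspace of codimension $t_{uv}-1$ defined over $K(p_w)$. Hence $t_{uv}-1\leq c(u\mid C-u)\leq1$.

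All links of $C$ therefore give simple rotations of one plane. For any two distinct indices met by $C$, the matrix $g_i^Tg_j\neq I$ is a product of these rotations.
\end{proof}

This lemma will suffice in $\R^4$. In $\R^3$, a critical cycle of length four has $c(C)=3$, while the proof of Theorem \ref{thm:main} would need $4N(2)/D=10/3$. We make up the difference by a better estimate of $h$.

In the next two lemmas, $d=3$, so that $n=4$, $D=6$, $N(1)=3$ and $N(2)=5$. Join two indices $i,j$ if $g_i^Tg_j$ is a reflection, or if they belong to a coaxial set of three indices. We call the resulting connected components \emph{clusters}. A critical cycle is \emph{external} if it meets more than one cluster. By Lemma \ref{lem:critical}, an external cycle meets exactly two indices. It alternates between them and has at least four links. Let $\beta$ be the number of external cycles, and put
$$\delta=\beta+\sum_{X\text{ cluster}}\lfloor e(X)/2\rfloor.$$

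\begin{lem}\label{lem:3a}
For an overbraced deformation with $d=3$ and $\Delta\leq2$, we have $c(V)\geq|E_M|-\delta$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:forest}, $c(V)$ is at least the sum of $c(C)$ over the components $C$ of $L$. For a cycle of active links, $|E(C)|-c(C)$ is $1$ if the cycle is critical and at most $0$ otherwise. For any other component, (\ref{eq:path}) gives
\begin{equation}\label{eq:idle}
|E(C)|-c(C)\leq\big|\{\text{idle links of }C\}\big|-\sum_{v\in C}c(v).
\end{equation}

We estimate the right side. A vertex with $c(v)\geq2$ pays for all its idle links, and we set these links aside. Each remaining idle link has an end with $c(v)=1$. Call \emph{run} a connected component of the graph formed by the vertices of $C$ with $c(v)=1$ and the idle links between them. Each remaining idle link meets exactly one run, and a run of $r$ vertices meets at most $r+1$ of them. Call the run \emph{deficient} if it meets $r+1$. The right side of (\ref{eq:idle}) is at most the number of deficient runs.

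We claim that a deficient run meets two remaining idle links lying inside one cluster. Such a run has a vertex $u$ with two remaining idle links $yu$ and $uv$, where $c(y)=0$ and $c(v)\leq1$. Then $t_{yu}=1$ and $t_{uv}\leq2$. If $t_{uv}=1$, both links give reflections and the claim holds.

Suppose that $t_{uv}=2$. The matrix $g_{\iota(y)}^Tg_{\iota(u)}$ is the reflection in a hyperplane $\nu^\perp$ with $\nu\in K^4$, and (\ref{eq:link}) reads $(\nu^Tp_y)(\nu^Tp_u)=0$. As $c(y)=0$, we get $\nu^Tp_u=0$. Apply Lemma \ref{lem:orth} to the idle link $uv$, with $X=\varnothing$. Since $c(u)=1$, we have $W_u=\nu^\perp$, and hence $B_{uv}W_v\subseteq\C\nu$. Since $W_v$ has codimension at most $1$ and $B_{uv}$ has rank $2$, the space $B_{uv}W_v$ is not zero. So $\nu$ lies in the plane $\im B_{uv}$. The matrix $g_{\iota(y)}^Tg_{\iota(v)}$ is then the product of a reflection and a rotation of this plane, and is itself a reflection. The indices $\iota(y),\iota(u),\iota(v)$ lie in one cluster, which proves the claim.

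Every deficient run, and every critical cycle that is not external, thus has two links of its own inside a single cluster. Their total number is at most $\sum_X\lfloor e(X)/2\rfloor$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:3b}
For an overbraced deformation with $d=3$ and $\Delta\leq2$, we have $h\leq6(m-1)-\delta$.
\end{lem}

\begin{proof}
We first order the clusters. For a cluster $X$, put
$$\sigma(X)=3(|X|-1)-\lfloor e(X)/2\rfloor.$$
This is non-negative because $e(X)\leq6(|X|-1)+1$. Consider any family of $s\geq1$ clusters, with $\beta'$ external cycles between its members. Summing over the family, we have
$$4\beta'+\sum e(X)\leq6\Big(\sum|X|-1\Big)+1.$$
Since $e(X)\geq6(|X|-1)-2\sigma(X)$, this yields $2\beta'<\sum(3+\sigma(X))$. Some member $X$ therefore meets at most $2+\sigma(X)$ of these cycles. Removing such a member repeatedly, we can order the clusters so that each $X$ is joined to the earlier ones by $\beta_X\leq2+\sigma(X)$ external cycles. Choose an index $x_0$ in each cluster, and assume that $g_{x_0}=I$ for the first cluster.

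We next show that the matrices $M_x=g_xg_{x_0}^T$, $x\in X$, have joint transcendence degree at most $3(|X|-1)$. Observe that
$$M_yM_x^T=g_x(g_x^Tg_y)g_x^T.$$
This matrix is a reflection if $g_x^Tg_y$ is one. If $x,y,z$ are coaxial, then $M_yM_x^T$ and $M_zM_x^T$ are simple rotations of one plane. Now build up $X$ from $x_0$. An index attached by a reflection costs at most $3$ parameters. Two new indices coaxial with an old one cost at most $6$, namely four for the plane and two for the angles. A new index coaxial with two old ones costs at most $1$, as the plane is known. This proves the bound.

Let now $X$ be a cluster other than the first. Let $F$ be the field generated by its matrices $M_x$ and by the matrices $g_z$ of the earlier clusters. We claim that
\begin{equation}\label{eq:place}
\td_FF(g_{x_0})\leq6-\min(2,\beta_X).
\end{equation}
This is clear if $\beta_X=0$. An external cycle joining $x\in X$ to an earlier index $z$ gives a simple rotation
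$$R=g_z^Tg_x=(g_z^TM_x)g_{x_0}.$$
Then $F(g_{x_0})=F(R)$ has transcendence degree at most $5$ over $F$, by (\ref{eq:param}). Suppose that a second cycle gives a simple rotation $R'$ in the same way. Then $R'=TR$, where $T$ is an orthogonal matrix of determinant $1$ with entries in $F$.

We have $T\neq I$. Otherwise the equations of both cycles would be defined over $\Q(R)$. Define $c$ with this field in place of $K$, and apply (\ref{eq:path}) to two paths of three links, one in each cycle. We would get a value of at least $6$, whereas (\ref{eq:upper}) and (\ref{eq:param}) allow at most $5$.

Let $\mathcal N$ be the Zariski closure of the set of products of two reflections. It contains $I$ and all simple rotations. Being parametrized by two vectors, it is irreducible over $\C$ and defined over $\Q$, and it has dimension at most $5$ by (\ref{eq:param}). If $\td_FF(R)=5$, then $R$ is a generic point of $\mathcal N$ over $F$. The condition $\rank(TR-I)\leq2$ then extends to $\rank(TQ-I)\leq2$ for all $Q\in\mathcal N$. Taking $Q=I$ shows that $T$ is a simple rotation of some plane. Taking for $Q$ a simple rotation of the orthogonal plane gives rank $4$. This contradiction proves (\ref{eq:place}).

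Finally, $\min(2,\beta_X)\geq\beta_X-\sigma(X)$. Each cluster after the first thus adds at most
$$3(|X|-1)+6-\beta_X+\sigma(X)=6|X|-\lfloor e(X)/2\rfloor-\beta_X$$
to the transcendence degree. The first contributes at most
$$3(|X|-1)\leq6|X|-6-\lfloor e(X)/2\rfloor.$$
These bounds add up to $6(m-1)-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
The last statement is contained in Proposition \ref{prop:sharp}, and the case $d\geq5$ in Theorem \ref{thm:main}. By Lemma \ref{lem:reduction}, it remains to exclude overbraced deformations with $\Delta\leq2$ for $d=3$ and $d=4$.

If $d=3$, Lemmas \ref{lem:3a} and \ref{lem:3b} give $c(V)\geq6(m-1)+1-\delta>h$, which contradicts (\ref{eq:ch}).

If $d=4$, number the matrices as in Lemma \ref{lem:order}. We check that each component $C$ of $L$ satisfies $D\,c(C)\geq\sum_{e\in C}\omega_e$. A component other than a triangle is light, and Proposition \ref{prop:light} applies. For a triangle with an idle link, use (\ref{eq:path}) and (\ref{eq:N}). A triangle of active links that is not critical has $c(C)\geq3$, which suffices since $\omega_e\leq D$.

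A critical triangle has coaxial indices $i<j<l$. The plane of $g_j^Tg_l$ is that of $g_i^Tg_j$, which is defined over $K_j$. The link between $j$ and $l$ thus has $\omega_e\leq1$, and
$$\sum_{e\in C}\omega_e\leq2N(2)+1=15\leq20=D\,c(C).$$
Summing over the components gives $D\,c(V)\geq\sum_e\omega_e>Dh$, which again contradicts (\ref{eq:ch}).
\end{proof}

\section{Persistence of Meta-Formations}\label{sec:pers}

We now give directions to all edges. It was observed in \cite{HYFA} that persistence of a merged graph reduces to rigidity when the links only use degrees of freedom that the agents have within their own formations. Combined with the results above, this gives a combinatorial test. A persistent merging is \emph{edge-optimal} if the removal of any link destroys persistence.

\begin{thm}\label{thm:pers}
Let $G$ be obtained by merging $m$ graphs that are persistent in $\R^d$, $d\geq3$, and have at least $d$ vertices each. Suppose that the link graph is light or has $\Delta\leq2$, and that every vertex left by a link has out-degree at most $d$ in $G$. Then $G$ is persistent if and only if it satisfies the count. It is an edge-optimal persistent merging if and only if, in addition, $|E_M|=D(m-1)$.
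\end{thm}

\begin{proof}
We follow the argument of \cite{HYFA}. A trimming of $G$ does not affect the vertices left by links, and the other vertices have the same outgoing edges in $G$ as in their meta-vertex. It therefore consists of all the links and of a trimming of each $G_i$, which is rigid. By Theorem \ref{thm:main} or \ref{thm:low}, it is rigid if and only if the count holds. The hypotheses survive the removal of links, and a minimal set of links satisfying the count is a union of $D$ edge-disjoint spanning trees on the meta-vertices. This gives the second statement.
\end{proof}

The conditions of Theorem \ref{thm:main} have a simple reading for directed links. There is no triangle if no agent is both the origin of a link and the target of another. There is no cycle if the target of each link carries no other link.

\section{Conclusions}\label{sec:concl}

We have shown that the counting criteria for rigidity and global rigidity tolerate a number of links per agent that grows like half the dimension, for formations of at least $d$ agents. They always hold with $\lceil d/2\rceil-1$ links per agent and can fail with $\lceil d/2\rceil+1$. In three-dimensional space, a designer who gives at most two links to each agent can choose the end-points freely, without affecting rigidity or global rigidity.

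The intermediate value $\lceil d/2\rceil$ has been settled only for $d=3$, for $d=4$ and for light link graphs. For even $d\geq6$, the open cases are those where a triangle contains two agents with $d/2$ links each. For odd $d\geq5$, they are those where a link on a cycle joins two agents with $(d+1)/2$ links each, or where a link on a triangle has degree sum $d$. We expect both criteria to hold in these cases too, but have no proof. Section \ref{sec:low} suggests that one would need a sharper bound on the parameters of the matrices than that of Lemma \ref{lem:order}.

\begin{thebibliography}{99}

\bibitem{CJT} K. Clinch, B. Jackson and S. Tanigawa, Abstract 3-rigidity and bivariate $C_2^1$-splines II: combinatorial characterization, \emph{Discrete Analysis}, 2022.

\bibitem{CoWe} A. Conca and V. Welker, Lov\'asz--Saks--Schrijver ideals and coordinate sections of determinantal varieties, \emph{Algebra Number Theory} 13, 2019.

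\bibitem{CJW} R. Connelly, T. Jord\'an and W. Whiteley, Generic global rigidity of body-bar frameworks, \emph{J. Combin. Theory Ser. B} 103, 2013.

\bibitem{CW} R. Connelly and W. Whiteley, Global rigidity: the effect of coning, \emph{Discrete Comput. Geom.} 43, 2010.

\bibitem{CKST} J. Cruickshank, C. Kir\'aly, B. Schulze and S. Tanigawa, On unique realisations of graphs under symmetry constraints, arXiv:2611.32559, 2026.

\bibitem{Hen} B. Hendrickson, Conditions for unique graph realizations, \emph{SIAM J. Comput.} 21, 1992.

\bibitem{HADB} J. M. Hendrickx, B. D. O. Anderson, J.-C. Delvenne and V. D. Blondel, Directed graphs for the analysis of rigidity and persistence in autonomous agent systems, \emph{Internat. J. Robust Nonlinear Control} 17, 2007.

\bibitem{HYFA} J. M. Hendrickx, C. Yu, B. Fidan and B. D. O. Anderson, Rigidity and persistence for ensuring shape maintenance of multi-agent meta-formations, \emph{Asian J. Control} 10, 2008. Extended version: arXiv:0710.2659.

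\bibitem{JJV} B. Jackson, T. Jord\'an and S. Vill\'anyi, Rank contributions of vertices in rigidity matroids of clique covered graphs, arXiv:2607.26266, 2026.

\bibitem{JKT} T. Jord\'an, C. Kir\'aly and S. Tanigawa, Generic global rigidity of body-hinge frameworks, \emph{J. Combin. Theory Ser. B} 117, 2016.

\bibitem{JT} T. Jord\'an and S. Tanigawa, Characterizing globally linked pairs in graphs, arXiv:2603.25428, 2026.

\bibitem{LSS} L. Lov\'asz, M. Saks and A. Schrijver, Orthogonal representations and connectivity of graphs, \emph{Linear Algebra Appl.} 114/115, 1989.

\bibitem{Mou} C. Moukarzel, An efficient algorithm for testing the generic rigidity of graphs in the plane, \emph{J. Phys. A} 29, 1996.

\bibitem{NW} C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, \emph{J. London Math. Soc.} 36, 1961.

\bibitem{Tan} S. Tanigawa, Sufficient conditions for the global rigidity of graphs, \emph{J. Combin. Theory Ser. B} 113, 2015.

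\bibitem{Tay} T.-S. Tay, Rigidity of multi-graphs I: linking rigid bodies in $n$-space, \emph{J. Combin. Theory Ser. B} 36, 1984.

\bibitem{Tut} W. T. Tutte, On the problem of decomposing a graph into $n$ connected factors, \emph{J. London Math. Soc.} 36, 1961.

\bibitem{Vil} S. Vill\'anyi, Every $d(d+1)$-connected graph is globally rigid in $\R^d$, \emph{J. Combin. Theory Ser. B} 173, 2025.

\bibitem{Whi} W. Whiteley, The union of matroids and the rigidity of frameworks, \emph{SIAM J. Discrete Math.} 1, 1988.

\bibitem{YHFAB} C. Yu, J. M. Hendrickx, B. Fidan, B. D. O. Anderson and V. D. Blondel, Three and higher dimensional autonomous formations: rigidity, persistence and structural persistence, \emph{Automatica} 43, 2007.

\bibitem{Graver} \emph{A proof of Graver's maximality conjecture}, arXiv:2612.32313, 2026.

\bibitem{Alg} \emph{A deterministic polynomial time algorithm for generic rigidity in 3 dimensions}, arXiv:2612.38174, 2026.

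\end{thebibliography}

\end{document}
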